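# Critical autocorrelation for high-recall causal discovery in Gaussian time series with latent confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

The LPCMCI algorithm of Gerhardus and Runge gains recall by raising the effect size of a link, the smallest dependence over all conditioning sets in a window of $\tau_{\max}$ time lags. We determine how far such gains can go for cross links of first-order linear Gaussian processes with $N$ observed series. The answer depends on the largest correlation $r$ between consecutive time steps, latent series included. For $r<2^{-N/2}$ and almost all parameters, the effect size is bounded below uniformly in $\tau_{\max}$. Above this value there are open sets of parameters on which an infinite conditioning set cancels a direct link exactly. For $r<2^{-(N-1)/2}$, a test that exploits stationarity still detects the link from $O(\tau_{\max}^2)$ samples for almost all parameters. Above this second value there are open sets on which every method with uniform false positive control needs $\Omega(r^{-4\tau_{\max}})$ samples. Control is required over faithful linear Gaussian processes that obey fixed spectral bounds but may have any order and any number of latent series. The hard examples need only one latent AR(1) confounder and one contemporaneous link.

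## 1 Introduction

Constraint-based causal discovery removes a link as soon as one conditioning set makes its endpoints look independent. Recall is therefore governed by the least favorable set. Gerhardus and Runge [1] identified this minimum, the *effect size*, as the bottleneck for autocorrelated time series with latent confounders. They showed that including the causal parents in all conditioning sets can increase it, and built LPCMCI on this idea. They claim neither that this choice is optimal nor that it provably controls false positives. This leaves open how much recall any method with false positive control can have.

Our **negative results** rest on a cancellation that survives all small perturbations of the parameters. The past of a process has uncountably many subsets, and under sufficient autocorrelation the corresponding partial covariances cover an interval. If zero lies inside it, then changing the coefficients only changes which subset cancels the link. We turn these subsets into faithful stationary processes that lack the link, which gives an exponential lower bound on the sample size at every point of an open set.

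Our **positive results** show that the autocorrelation thresholds for these examples are the smallest possible, across all first-order graphs. The threshold for small effect size is strictly below the threshold for statistical hardness. In between there are processes whose LPCMCI effect size is exponentially small although the link can be detected from polynomially many samples.

**Outline:** Sec. 2 fixes the setting and gives an example, Sec. 3 states the results, and Sec. 4 discusses their scope. All proofs are in the Supplementary Material (SM).

## 2 Detecting a link in the presence of latent confounders

### 2.1 Preliminaries

A *process* is the stationary solution of

$$\mathbf V_t=\sum_{k=0}^{p}\Lambda_k\mathbf V_{t-k}+\eta_t .\tag{1}$$

The noises are independent centered Gaussians with positive variances, $\Lambda_0$ is acyclic, and $\det(\mathbb 1-\sum_k\Lambda_kz^k)\ne0$ for $|z|\le1$. Of the finitely many component series, $N\ge2$ are observed. We denote these by $X^1,\dots,X^N$ and their spectral density by $f(\omega)=\sum_k\operatorname{Cov}(\mathbf X_{t+k},\mathbf X_t)e^{-ik\omega}$.

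In the time series graph, d-separation of finite sets implies conditional independence (CI). To see this, start (1) at a finite time and let that time tend to $-\infty$. We call a process *faithful* if the converse holds for finite sets of observed nodes.

The true process will be of first order, $p=1$. For a first-order graph $\mathcal G$, let $\Theta(\mathcal G)$ be the set of edge coefficients and noise variances that define a process. This set is open. It is also connected, since one can shrink first $\Lambda_1$ and then $\Lambda_0$ to zero. "Almost all" refers to Lebesgue measure on $\Theta(\mathcal G)$. The *autocorrelation* of $\theta\in\Theta(\mathcal G)$ is

$$r(\theta)=\max_{x,y\neq0}\operatorname{corr}(x^\top\mathbf V_{t-1},\,y^\top\mathbf V_t)<1 .$$

A *cross link* is an edge $A\to B$ of $\mathcal G$ with $A=X^i_{t-\ell}$, $B=X^j_t$ and $i\ne j$. We abbreviate $\tau=\tau_{\max}\ge1$. Let $\mathbf O_\tau$ be the observed nodes in $[t-\tau,t]$ other than $A$ and $B$, and let $\mathbf O_\infty=\bigcup_\tau\mathbf O_\tau$. In the maximal ancestral graph (MAG) that LPCMCI targets, $A$ and $B$ are non-adjacent exactly if a subset of $\mathbf O_\tau$ d-separates them. Let $\mathcal S_{def}\subseteq\mathbf O_\tau$ consist of the parents of $A$ and $B$ in this MAG. Theorem 1 of [1] compares the effect sizes

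$$E_\tau=\min_{\mathcal S\subseteq\mathbf O_\tau}I(A;B\mid\mathcal S)\;\le\;E^{\rm LP}_\tau=\min_{\mathcal S\subseteq\mathbf O_\tau}I(A;B\mid\mathcal S\cup\mathcal S_{def}).\tag{2}$$

We write $F_{\mathcal S}=\operatorname{Cov}(A,B\mid\mathcal S)$. Since $f$ is bounded above and below, the conditional mutual information $I(A;B\mid\mathcal S)$ lies between two positive multiples of $F_{\mathcal S}^2$, with constants independent of $\mathcal S$.

### 2.2 Existing results

**Faithfulness is generic** in finite graphs [2, 3, 4]. It has also been studied for time series, with finite sets of nodes [5]. Robust violations are known in feedback control systems [6], where they arise by a different mechanism than here.

**Near-violations** rule out uniform consistency [7]. The closest earlier work is that of Uhler et al. [8], who show that the proportion of nearly unfaithful parameters can tend to one as a finite graph grows. There the number of free coefficients grows too, and the conclusions concern methods based on partial correlations. We keep the process fixed, let only the window grow, and bound all methods. **False positive control** under weakened faithfulness conditions is studied in [9] for linear Gaussian structural equation models.

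**Our tools** have several sources. Conditioning on a subset of the past is Kalman filtering with missing observations, whose error covariances are known to be generated by an iterated function system and to form fractals [10, 11]. Filling an interval by overlapping choices goes back to Kakeya [12]. Making an overlap robust by an invariant cone is the idea behind blenders in dynamics [13]. Gerhardus [14] showed that stationarity constrains ancestral relationships and characterized the resulting MAGs.

### 2.3 On false positive control and sample complexity

Fix $\alpha\in(0,\frac12)$ and $K$ such that all eigenvalues of the true $f(\omega)$ lie in $(1/K,K)$. Let $\mathcal H_0(\tau)$ be the set of faithful processes, of any order and with any number of latent series, such that

- all eigenvalues of $f(\omega)$ lie in $[1/K,K]$, and
- some subset of $\mathbf O_\tau$ d-separates $A$ and $B$.

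A *method* receives $T$ consecutive observations and decides, possibly at random, whether to report $A$ and $B$ as adjacent. It *controls false positives* if it does so with probability at most $\alpha$ under each member of $\mathcal H_0(\tau)$. Its *recall* is the probability that it does so under the true process.

The sample complexity $T^*_\tau(\theta)$ is the smallest $T$ at which some method controls false positives and has recall at least $1-\alpha$. The method may be tailored to $\theta$. Asymptotic statements refer to $\tau\to\infty$, with constants that may depend on $\theta$, $K$ and $\alpha$.

### 2.4 Motivational example

Our examples are perturbations of the model

$$\begin{aligned}L_t&=aL_{t-1}+\sqrt{1-a^2}\,\eta^0_t,\\ X^j_t&=u_jL_t+\eta^j_t\qquad(1\le j<N),\\ X^N_t&=cX^1_t+(u_N-cu_1)L_t+\sigma\eta^N_t ,\end{aligned}\tag{3}$$

with standard normal noises, $0<a<1$ and $u_j>0$. The series $L$ is latent, and the link of interest is $A=X^1_t\to B=X^N_t$. We call this graph $\mathcal G_N$. The notation $\mathcal G\supseteq\mathcal G_N$ means that the first-order graph $\mathcal G$ may have further edges and further latent series. Model (3) has $r=a$.

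Take $N=2$, $a=0.9$, $u_1=1$, $u_2=0.5$ and $c=-0.3$. If $\mathcal S$ is a subset of the past of $X^1$, then $F_{\mathcal S}=-0.3+0.5v$ with $v=\operatorname{Var}(L_t\mid\mathcal S)$. The empty set gives $v=1$, and the entire past gives $v=\sqrt{0.19}\approx0.436$. Each time step updates this variance by

$$v\mapsto0.19+0.81v\qquad\text{or}\qquad v\mapsto0.19+0.81\,\frac v{1+v},$$

according to whether the node at that step is omitted from or included in $\mathcal S$. Up to rounding, the two maps send $[0.436,1]$ onto $[0.543,1]$ and $[0.436,0.595]$.

These images overlap, so every value in the interval is reached by some infinite sequence of choices. In particular, some $\mathcal S$ has $v=0.6$ and cancels the link. No tuning of $c$ was needed.

## 3 Two critical autocorrelations

### 3.1 The threshold for effect size

There are $2^{Nn}$ ways to choose a conditioning set at $n$ consecutive lags, and the choice at the first $n$ lags determines $F_{\mathcal S}$ up to $O(r^{2n})$. The balance between these two rates gives the first threshold.

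**Theorem 1 (Effect size).**

**1.)** For every first-order graph and every cross link, almost all $\theta$ with $r(\theta)<2^{-N/2}$ satisfy $\inf_\tau E_\tau>0$.

**2.)** Let $\mathcal G\supseteq\mathcal G_N$ and $2^{-N/2}\le r_1<r_2\le1$, and consider the link $X^1_t\to X^N_t$. There is a non-empty open subset of $\Theta(\mathcal G)$ on which $r_1<r(\theta)<r_2$ and the following holds. For every $\theta$ there is $\mathcal S\subseteq\mathbf O_\infty$ with $A\perp\!\!\!\perp B\mid\mathcal S$, and $E_\tau=O(r(\theta)^{4\tau})$. Almost all of these $\theta$ are faithful.

The measure-zero argument for faithfulness thus fails for infinite conditioning sets, already with two observed series and one latent series.

### 3.2 A test that exploits stationarity

A valid method need not consider all conditioning sets. If some subset of $\mathbf O_\tau$ d-separates $A$ and $B$, then so does the set of all ancestors of $A$ or $B$ in $\mathbf O_\tau$. This is standard [15] and also follows from the lemmas on including ancestors and excluding non-ancestors in the supplement of [1]. Stationarity limits what that set can be.

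**Definition 1 (Admissible sets).** Let $\preccurlyeq$ be a partial order on the observed nodes that is invariant under time shifts and in which no node precedes an earlier one. The set $\{C\in\mathbf O_\infty: C\preccurlyeq A\text{ or }C\preccurlyeq B\}$ is called *admissible*. We denote the family of admissible sets by $\mathfrak A$, and the family of their intersections with $\mathbf O_\tau$ by $\mathfrak A_\tau$.

**Lemma 1 (Stationarity removes one series).** For every admissible set, the lags at which it contains $X^i$ or the lags at which it contains $X^j$ form an eventually periodic set.

Up to countably many choices, only $N-1$ series can therefore be conditioned on freely.

> **Algorithm 1 (Admissible-set test)**
>
> **Require:** $T>\tau$ observations, level $\alpha$, spectral bound $K$
>
> 1. Set $n=N(\tau+1)$ and $\epsilon=nK\sqrt{2/(\alpha(T-\tau))}$.
> 2. Let $\hat\Gamma$ be the average outer product of the $T-\tau$ sliding windows of length $\tau+1$.
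> 3. If $K\epsilon\ge1$ or $\hat\Gamma$ is singular, do not report the link.
> 4. Otherwise compute the partial covariances $\hat F_{\mathcal S}$ from $\hat\Gamma$. Report the link if $|\hat F_{\mathcal S}|>K^2\epsilon$ for all $\mathcal S\in\mathfrak A_\tau$.

**Theorem 2 (Polynomially many samples).** Algorithm 1 controls false positives. For every first-order graph, every cross link, and almost all $\theta$ with $r(\theta)<2^{-(N-1)/2}$, it reaches recall $1-\alpha$ with $O(\tau^2)$ samples.

### 3.3 The threshold for all methods

No other method can extend the range of $r$ in Theorem 2.

**Theorem 3 (Exponentially many samples).** Let $\mathcal G\supseteq\mathcal G_N$ and $2^{-(N-1)/2}\le r_1<r_2\le1$, and consider the link $X^1_t\to X^N_t$. There is a non-empty open subset of $\Theta(\mathcal G)$ on which $r_1<r(\theta)<r_2$ and the following holds.

**1.)** For every $\theta$, every method that controls false positives has recall at most $\alpha+O(r(\theta)^{2\tau}\sqrt T)$, uniformly in $T$. Hence $T^*_\tau(\theta)=\Omega(r(\theta)^{-4\tau})$.

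**2.)** For almost all $\theta$, $T^*_\tau(\theta)=O(\tau^64^{N\tau})$.

Near the threshold the base $r^{-4}$ approaches $4^{N-1}$, so the ratio of the two exponents approaches $N/(N-1)$.

The lower bound compares the true process with one null process for each $\tau$. This null process is faithful, and its only non-adjacent pairs are the time shifts of $(A,B)$. The bound therefore persists if the method is told all other adjacencies.

The proof of Theorem 3 uses weak links. With more series, strong links are affected as well.

**Theorem 4 (Strong links can be hard).** For every $\rho<1$ there is $N$ such that, for every $\mathcal G\supseteq\mathcal G_N$, the following holds for the link $X^1_t\to X^N_t$ on a non-empty open subset of $\Theta(\mathcal G)$. Both $|\operatorname{corr}(A,B)|$ and $|\operatorname{corr}(A,B\mid\mathbf O_\tau)|$ exceed $\rho$ for all $\tau$, and yet $T_\tau^*(\theta)=\Omega(r(\theta)^{-4\tau})$ with $0<r(\theta)<1$.

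### 3.4 Consequences for LPCMCI

One might expect the required sample size to scale as the inverse of the effect size. For $E^{\rm LP}_\tau$ this can fail exponentially in either direction.

**Corollary 1.** Consider the link $X^1_t\to X^N_t$.

**1.)** On a set of positive measure in $\Theta(\mathcal G_N)$, $E^{\rm LP}_\tau$ decays exponentially while $T_\tau^*=O(\tau^2)$.

**2.)** Let $\mathcal G$ be $\mathcal G_2$ together with the auto-links $X^1_{t-1}\to X^1_t$ and $X^2_{t-1}\to X^2_t$. On a non-empty open subset of $\Theta(\mathcal G)$, $E^{\rm LP}_\tau$ has a positive limit while $T^*_\tau$ grows exponentially.

In the first case, conditioning on parents leaves exponential room for improvement. In the second, knowing the true parents gives an exponential gain in (2), but no method that controls false positives can realize this gain from data.

### 3.5 Back to the motivational example

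The numbers in Sec. 2.4 satisfy the hypotheses of Lemma S4 with $\mathcal J=\{1\}$ and $J^*=\emptyset$. The cancellation therefore persists when all coefficients are perturbed, and when weak auto-links or lagged links are added.

If $\sigma\ge10$, then the crude estimate (S6) shows that condition (S4) holds too. Detecting the link then takes $\Omega(0.9^{-4\tau})$ samples. With two observed series and $r<1/\sqrt2$, in contrast, $O(\tau^2)$ samples suffice for almost all parameters.

## 4 Discussion and future work

The main **strength** of the lower bound is that it holds at every point of an open set and for arbitrary methods, including score-based ones. Both thresholds are sharp over the class of first-order graphs.

The results have several **limitations**.

- Above a threshold we show that hard open sets exist, not that all parameters are hard.
- The order of the null processes grows with $\tau$. A method that assumes fixed bounds on both the order and the number of latent series is not covered by the lower bound. Neither is a method that gives up uniform false positive control.
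- Corollary 1 concerns the effect size (2), not the smaller family of sets that a finite-sample run of LPCMCI visits.
- Algorithm 1 ranges over exponentially many sets and is not meant as a practical procedure.

**In future work** one could close the gap between the bases $4^{N-1}$ and $4^N$, and look for an efficient search over admissible sets.

## Broader impact

This work is theoretical. It cautions against interpreting a missing link as evidence of no effect when long lag windows are used and persistent unobserved drivers are plausible.

---

# Supplementary material

## S1 Conditioning on subsets of the past

Write a first-order process as $\mathbf V_t=\Phi\mathbf V_{t-1}+e_t$, with $\Omega=\operatorname{Cov}(e_t)\succ0$ and $\Sigma=\operatorname{Cov}(\mathbf V_t)$. Then $r^2$ is the largest eigenvalue of $\Sigma^{-1}\Phi\Sigma\Phi^\top$. In particular, $r$ is continuous in $\theta$, $\Phi\Sigma\Phi^\top\preceq r^2\Sigma$, and $\Omega\succeq(1-r^2)\Sigma$.

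For a matrix $P\succ0$ and a set $J$ of coordinates, let

$$P^{|J}=P-P_{\cdot J}P_{JJ}^{-1}P_{J\cdot},\qquad R_J(P)=\Phi P^{|J}\Phi^\top+\Omega .$$

The number $x^\top P^{|J}x$ is the minimum of $(x+y)^\top P(x+y)$ over $y$ supported on $J$. Hence $P\mapsto P^{|J}$ is monotone and positively homogeneous.

Let $P_s$ be the covariance of $\mathbf V_s$ given the nodes of $\mathcal S$ before time $s$. If $\mathcal S$ contains exactly the coordinates $J$ at time $s$, then $P_{s+1}=R_J(P_s)$. All $P_s$ lie in $\mathcal P(\theta)=\{P:\Omega\preceq P\preceq\Sigma\}$, and each $R_J$ maps this set into itself.

**Lemma S1 (Forgetting).** Let $\mathcal S,\mathcal S'$ be possibly infinite sets of nodes at times $\le t$.

**1.)** If they agree at lags $0,\dots,n-1$, and the nodes $C,D$ lie in $[t-\ell,t]$ with $\ell<n$, then
$$|\operatorname{Cov}(C,D\mid\mathcal S)-\operatorname{Cov}(C,D\mid\mathcal S')|\le r^{2(n-\ell)}\operatorname{sd}(C)\operatorname{sd}(D).$$

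**2.)** If $C$ is at time $t$ and $D$ at time $t\pm k$, then $|\operatorname{Cov}(C,D\mid\mathcal S)|\le r^k\operatorname{sd}(C)\operatorname{sd}(D)$.

**Proof. 1.)** If $P,P'\in\mathcal P(\theta)$ and $P'\succeq(1-\epsilon)P$ with $0\le\epsilon<1$, then
$$R_J(P')\succeq(1-\epsilon)R_J(P)+\epsilon\Omega\succeq(1-\epsilon r^2)R_J(P).$$
At $s=t-n+1$ we have $P'_s\succeq\Omega\succeq(1-r^2)P_s$. Iterating gives $P'_{t-\ell}\succeq(1-r^{2(n-\ell)})P_{t-\ell}$.

The joint covariance of $\mathbf V_{t-\ell},\dots,\mathbf V_t$ given the earlier conditions has the form $MP_{t-\ell}M^\top+M'$ with fixed $M$ and $M'\succeq0$. It therefore obeys the same inequality, and still does after conditioning on the common nodes in $[t-\ell,t]$. Exchanging $\mathcal S$ and $\mathcal S'$ shows that the difference of the two conditional covariance matrices lies between $\pm r^{2(n-\ell)}$ times the unconditional one. This implies the claim.

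**2.)** The case $k=0$ is the Cauchy–Schwarz inequality. If $D$ is at time $t-k$, apply part 1.) to
$$\operatorname{Cov}(C,D\mid\mathcal S)^2=\operatorname{Var}(D\mid\mathcal S)\,[\operatorname{Var}(C\mid\mathcal S)-\operatorname{Var}(C\mid\mathcal S\cup\{D\})].$$
If $D$ is at time $t+k$, it may be replaced by the corresponding coordinate of $\Phi^k\mathbf V_t$, whose variance is at most $r^{2k}\operatorname{Var}(D)$. $\square$

**Lemma S2 (Uniform analyticity).** The function $\theta\mapsto\operatorname{Cov}(C,D\mid\mathcal S)$ is real-analytic. On compact subsets of $\Theta(\mathcal G)$, each of its derivatives is bounded uniformly in $C$, $D$ and the possibly infinite set $\mathcal S$.

**Proof.** The covariances of all nodes define an operator $\Gamma(\theta)$ on $\ell^2$. In the Fourier domain it is multiplication by
$$(\mathbb 1-\Lambda_0-\Lambda_1e^{-i\omega})^{-1}\operatorname{Cov}(\eta_t)\,(\mathbb 1-\Lambda_0-\Lambda_1e^{i\omega})^{-\top}.$$
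At a real parameter $\theta_0$ it is bounded and satisfies $\Gamma(\theta_0)\succeq\lambda\mathbb 1$ for some $\lambda>0$. It extends holomorphically to a complex neighborhood on which $\|\Gamma(\theta)-\Gamma(\theta_0)\|\le\lambda/2$. There every compression $\Gamma_{\mathcal{SS}}(\theta)$ has an inverse of norm at most $2/\lambda$. Thus $\Gamma_{CD}-\Gamma_{C\mathcal S}\Gamma_{\mathcal{SS}}^{-1}\Gamma_{\mathcal SD}$ is holomorphic and uniformly bounded. Cauchy's estimates finish the proof. $\square$

## S2 Below the thresholds

**Lemma S3 (Cancellation is exceptional).** Consider a cross link of a first-order graph. Let $\mathfrak C$ consist of all subsets of $\mathbf O_\infty$ that are arbitrary on $M$ given series and equal to one fixed set on the other series. Then almost no $\theta$ with $r(\theta)^2<2^{-M}$ has $F_{\mathcal S}(\theta)=0$ for any $\mathcal S\in\mathfrak C$.

**Proof.** If only the coefficient of $A\to B$ is non-zero, then $F_{\mathcal S}\ne0$ for all $\mathcal S$. As $\Theta(\mathcal G)$ is connected, no $F_{\mathcal S}$ vanishes to infinite order anywhere.

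Let $Q$ be a closed box in $\Theta(\mathcal G)$ on which $r^2<2^{-M}$. For a multi-index $\mu$ and $m>|\mu|$, the Landau–Kolmogorov interpolation inequality on $Q$ reads
$$\|\partial^\mu h\|_\infty\le\mathrm{const}\cdot\|h\|_\infty^{1-|\mu|/m}\,\|h\|_{C^m}^{|\mu|/m}.$$
Apply it to $h=F_{\mathcal S}-F_{\mathcal S'}$ with $m$ large, using Lemmas S1 and S2. For each $\mu$ this gives $q<2^{-M}$ such that

$$\sup_Q|\partial^\mu F_{\mathcal S}-\partial^\mu F_{\mathcal S'}|=O(q^n)\quad\text{whenever }\mathcal S,\mathcal S'\text{ agree at all lags below }n.\tag{S1}$$

Suppose $F_{\mathcal S}(\theta)=0$. A non-vanishing derivative of least order yields $\mu$ and $k$ with $\partial^\mu F_{\mathcal S}(\theta)=0$ and $\partial_k\partial^\mu F_{\mathcal S}(\theta)\ne0$. By (S1) there are a rational box $Q\ni\theta$, a rational $\epsilon>0$ and an integer $n_0$ such that $|\partial_k\partial^\mu F_{\mathcal S'}|\ge\epsilon$ on $Q$ for all $\mathcal S'$ that agree with $\mathcal S$ below lag $n_0$.

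There are only countably many choices of $\mu,k,Q,\epsilon,n_0$ and of the part of $\mathcal S$ below lag $n_0$. Fix one choice. For $n\ge n_0$, the compatible members of $\mathfrak C$ fall into at most $2^{Mn}$ classes according to their part below lag $n$. Pick a representative $\mathcal S'$ of each class.

By (S1), every $\theta$ belonging to the fixed choice satisfies $|\partial^\mu F_{\mathcal S'}(\theta)|=O(q^n)$ for some representative. Each such sublevel set has measure $O(q^n)$, by Fubini's theorem and the lower bound on the $k$-th partial derivative. The total measure is $O(2^{Mn}q^n)$, which tends to zero. $\square$

**Proof of Lemma 1.** Suppose $X^i_{s-m}\preccurlyeq X^i_s$ for some $m\ge1$. The set of lags at which $X^i$ precedes $A$ or $B$ is then closed under adding $m$, so it is eventually periodic. The same applies to $X^j$.

Now suppose neither series has such a relation. It cannot be that both a node of $X^i$ precedes a node of $X^j$ and a node of $X^j$ precedes a node of $X^i$. Indeed, shifting and composing the two relations would give $X^i_{s-m}\preccurlyeq X^j_{s'}\preccurlyeq X^i_s$. Here $m\ge1$ is excluded by assumption and $m=0$ by antisymmetry. So the admissible set contains no node of one of the two series. $\square$

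## S3 Robust cancellation

Let $\theta_0\in\Theta(\mathcal G)$, $\mathcal G\supseteq\mathcal G_N$, be given by (3). All further coefficients are zero and all further noise variances are one. Extend $u$ by $u_L=1$, and by zeros on the further latent series. Let $\Psi$ be the covariance of the white noise $\mathbf V_t-uL_t$. Then
$$\Phi=a\,ue_L^\top,\qquad\Sigma=\Psi+uu^\top,\qquad\mathcal P(\theta_0)=\{\Psi+v\,uu^\top:1-a^2\le v\le1\}.$$
Since $\Sigma e_L=u$, we get $r^2=a^2u^\top\Sigma^{-1}u=a^2$.

For $J\subseteq\{1,\dots,N\}$ put $p_J=u_J^\top\Psi_{JJ}^{-1}u_J$. Conditioning on the coordinates $J$ changes the variance of the current $L$ from $v$ to $1/(1/v+p_J)$. Moreover, $F_{\mathcal S}=c+u_1u_N\operatorname{Var}(L_t\mid\mathcal S)$ for all $\mathcal S\subseteq\mathbf O_\infty$.

Given a set $\mathcal J$ of observed series, let $v_-$ be the variance of $L_t$ given their entire strict past. It satisfies

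$$v_-=1-a^2+\frac{a^2}{1/v_-+p_{\mathcal J}}.\tag{S2}$$

**Lemma S4 (Cancellation on an open set).** Assume that

i) there are subsets $\emptyset=J_0,J_1,\dots,J_m=\mathcal J$ of $\mathcal J$ with $p_{J_k}-p_{J_{k-1}}<1/v_--1$ for all $k$, and

ii) $c<0$ and some $J^*\subseteq\{2,\dots,N-1\}$ satisfies $1+p_{J^*}<-u_1u_N/c<1/v_-+p_{J^*}$.

Then for every $\theta$ near $\theta_0$ there is a set $\mathcal S$, consisting of $J^*$ at time $t$ and of past nodes of $\mathcal J$, such that $F_{\mathcal S}=0$ and
$$|F_{\mathcal S\cap\mathbf O_\tau}|\le r(\theta)^{2\tau+2}\operatorname{sd}(A)\operatorname{sd}(B)\quad\text{for all }\tau.$$

**Proof.** Let $P_-(\theta)$ be the covariance of $\mathbf V_t$ given the strict past of $\mathcal J$. It is continuous by Lemma S2, and $R_{\mathcal J}(P_-)=P_-$. Also $R_\emptyset(\Sigma)=\Sigma$. For a word $w=(J^1,\dots,J^n)$ of subsets of $\mathcal J$, define
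$$G_w(P)=\big[(R_{J^1}\circ\dots\circ R_{J^n}(P))^{|J^*}\big]_{1N}.$$
Then $G_w(\Sigma)=F_{\mathcal S_w}$, where $\mathcal S_w$ contains $J^*$ at lag $0$ and $J^k$ at lag $k$. The value $G_w(P_-)$ results from adding all nodes of $\mathcal J$ beyond lag $n$.

*Step 1: An invariant cone.* Let $\Pi_J(P)$ be the linear map $x\mapsto x-P_{\cdot J}P_{JJ}^{-1}x_J$. The $J$-columns of $P^{|J}=\Pi_J(P)P$ vanish, so $\Pi_J(P)P\,\Pi_J(P')^\top=P^{|J}$. Likewise $\Pi_J(P)P'\,\Pi_J(P')^\top=P'^{|J}$. Hence
$$P^{|J}-P'^{|J}=\Pi_J(P)(P-P')\Pi_J(P')^\top .$$
It follows that $G_w(P)-G_w(P')$ is obtained from $P-P'$ by applying $n$ linear maps and one linear functional of the forms
$$\mathcal L(\Delta)=\Phi\,\Pi_J(P_1)\,\Delta\,\Pi_J(P_2)^\top\Phi^\top,\qquad\lambda(\Delta)=[\Pi_{J^*}(P_1)\,\Delta\,\Pi_{J^*}(P_2)^\top]_{1N},$$
where $P_1,P_2\in\mathcal P(\theta)$ vary from step to step.

At $\theta_0$, every $\mathcal L(\Delta)$ is a scalar multiple of $uu^\top$. For $P=\Psi+vuu^\top$ and any coordinate $k$ with $\Psi_{kJ}=0$, we have $(\Pi_J(P)u)_k=u_k/(1+vp_J)$. This applies to $k=L$ for all $J$, and to $k\in\{1,N\}$ for $J=J^*$. So at $\Delta=uu^\top$ both the scalar multiple and $\lambda(\Delta)$ are positive. By compactness, both are at least some $x_0>0$ on a ball $\mathcal B$ of some radius $\epsilon_0$ around $uu^\top$, uniformly in $J,P_1,P_2$. Let $\mathcal C$ be the cone of positive multiples of $\mathcal B$.

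As $\theta\to\theta_0$, the compact set $\mathcal P(\theta)$ eventually lies in any given neighborhood of $\mathcal P(\theta_0)$. So for $\theta$ near $\theta_0$, every $\mathcal L$ and every $\lambda$ is uniformly close to one that occurs at $\theta_0$. Then $\mathcal L$ sends each point of $\mathcal B$ to within $x_0\epsilon_0$ of some $x\,uu^\top$ with $x\ge x_0$. Thus $\mathcal L(\mathcal C)\subseteq\mathcal C$, and likewise $\lambda>0$ on $\mathcal C$. In one neighborhood of $\theta_0$, $P-P'\in\mathcal C$ therefore implies $G_w(P)>G_w(P')$ for all words $w$.

*Step 2: Overlap.* At $\theta_0$,
$$R_{J_k}(\Sigma)-R_{J_{k-1}}(P_-)=a^2\Big(\frac1{1+p_{J_k}}-\frac1{1/v_-+p_{J_{k-1}}}\Big)uu^\top ,$$
and the factor is positive by i). These finitely many differences remain in $\mathcal C$ near $\theta_0$. By Step 1,

$$G_{wJ_k}(\Sigma)>G_{wJ_{k-1}}(P_-)\quad\text{for all }w\text{ and }k.\tag{S3}$$

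*Step 3: Choosing the set.* Call $w$ *good* if $G_w(P_-)\le0\le G_w(\Sigma)$. By ii), the empty word satisfies both inequalities strictly at $\theta_0$, so it is good nearby.

Let $w$ be good. Since $G_{wJ_m}(P_-)=G_w(P_-)\le0$, there is a least $k$ with $G_{wJ_k}(P_-)\le0$. If $k=0$, then $G_{wJ_0}(\Sigma)=G_w(\Sigma)\ge0$. If $k>0$, then (S3) and minimality give $G_{wJ_k}(\Sigma)>0$. In both cases $wJ_k$ is good.

We obtain an infinite word whose prefixes are all good, and it defines $\mathcal S$. For the prefix $w$ of length $\tau$,
$$0\le F_{\mathcal S\cap\mathbf O_\tau}\le G_w(\Sigma)-G_w(P_-).$$
Lemma S1 bounds the right-hand side as claimed, and gives $F_{\mathcal S}=0$ in the limit. $\square$

## S4 A nearby faithful process without the link

A small partial covariance does not by itself give a null process, because a covariance with prescribed zeros need not be realizable by independent latent variables [16]. We use a spectral condition that guarantees a stationary realization.

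Write $Y=X^N$ and $\mathbf W=(X^1,\dots,X^{N-1})$, so that $A=X^1_t$ and $B=Y_t$. For a finite set $\mathcal S\subseteq\mathbf O_\infty$ of $\mathbf W$-nodes, define
$$b_k=\operatorname{Cov}(\mathbf W_{t+k},B\mid\mathcal S),\qquad b(\omega)=\sum_kb_ke^{-ik\omega},\qquad g_{\mathcal S}=b^*f_{WW}^{-1}b .$$
Let $f_\perp=f_{YY}-f_{YW}f_{WW}^{-1}f_{WY}$. Our condition is

$$\sup_{\mathcal S}\Big(\max_\omega g_{\mathcal S}-\min_\omega g_{\mathcal S}\Big)<\min_\omega f_\perp.\tag{S4}$$

Lemma S1 gives $|b_k|=O(r^{|k|})$, and Lemma S2 shows that each $b_k$ is continuous in $\theta$. Both statements are uniform in $\mathcal S$. So the $g_{\mathcal S}$ are uniformly bounded, and (S4) is an open condition on $\theta$.

**Lemma S5 (Null processes).** Let $\theta$ satisfy (S4). There are $c_0,c_1>0$ with the following property. Let $\tau\ge1$ and $\epsilon>0$, and let $\mathcal S\subseteq\mathbf O_\tau$ be a set of $\mathbf W$-nodes with $|F_{\mathcal S}|\le c_0$. Then there is a faithful process in which $\mathcal S$ d-separates $A$ and $B$, and whose spectral density $\tilde f$ satisfies
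$$\sup_\omega\|\tilde f-f\|\le c_1|F_{\mathcal S}|+\epsilon .$$
In this process, only the time shifts of $(A,B)$ can be separated by finite sets of observed nodes.

**Proof.** Let $U_t=Y_t-\sum_{D\in\mathcal S}\beta_DD$ be the residual of regressing $B$ on $\mathcal S$, and extend it to a stationary series by shifting. We have
$$\beta_D=\operatorname{Cov}(B,D\mid\mathcal S\setminus\{D\})/\operatorname{Var}(D\mid\mathcal S\setminus\{D\}),$$
so Lemma S1 gives $\|\beta\|_1\le NK^2/(1-r)$.

The cross-spectrum of $\mathbf W$ and $U$ is $b$. Subtracting a filter of $\mathbf W$ from $Y$ does not change the Schur complement $f_\perp$, so $f_{UU}=g_{\mathcal S}+f_\perp$. By (S4), $\min f_{UU}-\max g_{\mathcal S}$ has a positive lower bound independent of $\mathcal S$. For small $c_0$ we can therefore choose $\kappa$ with
$$\max_\omega\sqrt{g_{\mathcal S}}+\sqrt K\,|F_{\mathcal S}|<\kappa<\min_\omega\sqrt{f_{UU}} .$$

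*Step 1: Realizing the covariances.* The entries of the $b_k$ that belong to nodes of $\mathcal S$ vanish, and the entry that belongs to $A$ equals $F_{\mathcal S}$. Set the latter to zero and call the result $\tilde b$. Then $|f_{WW}^{-1/2}\tilde b|<\kappa$, and hence

$$f_{WW}-\tilde b\tilde b^*/\kappa^2\succ0,\qquad f_{UU}-\kappa^2>0.\tag{S5}$$

Truncate the absolutely convergent Fourier series of $f_{WW}$, $f_{UU}$ and $\tilde b$ at an order $k_0$ so large that (S5) persists. By the matrix Fejér–Riesz theorem, a positive definite matrix trigonometric polynomial with real coefficients is the spectral density of a finite moving average of white noise [17].

Let $\mathbf W'$ and $U'$ be such moving averages for the two truncated expressions in (S5), driven by separate latent white noises. With a further standard white noise $\zeta$, set
$$\mathbf W^{(3)}_t=\mathbf W'_t+\kappa^{-1}\sum_{|k|\le k_0}\tilde b_k\zeta_{t-k},\qquad U^{(3)}_t=U'_t+\kappa\zeta_t .$$
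The spectral density of $Z^{(3)}=(\mathbf W^{(3)},U^{(3)})$ differs from that of $(\mathbf W,U)$ by at most $|F_{\mathcal S}|$ plus the truncation error.

*Step 2: Further components.* To obtain faithfulness we add three independent components with the same coordinates $(\mathbf W,U)$. Below, $\chi$ and $\chi'$ are latent standard white noises, and "enters" means with coefficient one.

- $Z^{(0)}$ is standard white noise. It supplies the private noises of the observed nodes.
- In $Z^{(1)}$, $\chi_t$ enters $U_t$ and all $\mathbf W$-nodes in $[t-\tau,t]$ outside $\mathcal S\cup\{A\}$. The latent series $H_t=\frac12H_{t-1}+\chi_{t-1}+\text{noise}$ enters every coordinate of $\mathbf W_t$.
- In $Z^{(2)}$, $\chi'_t$ enters every coordinate of $\mathbf W_t$. The latent series $H'_t=\frac12H'_{t-1}+\chi'_{t-1}+\text{noise}$ enters $U_{t+\tau}$.

All relations are repeated under time shifts. For positive $x_0,\dots,x_3$ and coefficients $\beta'$, define the new process by
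$$(\mathbf W,U)=\sum_{k=0}^3\sqrt{x_k}\,Z^{(k)},\qquad Y_t=U_t+\sum_{D\in\mathcal S}\beta'_DD .$$
Place the latent node $\zeta_t$ at time $t-k_0$ and the latent node $\chi_t$ at time $t-\tau$. Then no edge points backward in time, and we have a stable process of the form (1).

*Step 3: Separation.* Latent nodes and $\mathbf W$-nodes have only latent parents, and $Y$-nodes have no children. The latent nodes that contribute to $U_t$ are $\zeta_t$, $\chi_t$, the noises of $U'_t$, the $H'_s$ with $s\le t-\tau$, and the $\chi'_s$ with $s<t-\tau$. None of them is an ancestor of a node in $\mathcal S\cup\{A\}$.

Within the ancestors of $\mathcal S\cup\{A,B\}$, these latent nodes are therefore connected to the remaining nodes only through $B$. An active path from $A$ to $B$ stays within those ancestors. It must thus end with an edge $D\to B$ for some $D\in\mathcal S$, and it is blocked at $D$. Hence $\mathcal S$ d-separates $A$ and $B$.

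*Step 4: Faithfulness.* Let $C\ne D$ be observed nodes and $\mathcal Z$ a finite set of other observed nodes. The partial covariance $\operatorname{Cov}(C,D\mid\mathcal Z)$ is a rational function of $(x,\beta')$. We show that it is not identically zero unless $(\{C,D\},\mathcal Z)$ is a time shift of $(\{A,B\},\mathcal S)$.

Set $x_0=1$ and $x_3=0$, and expand around $(x_1,x_2,\beta')=0$, where the covariance is the identity. Let $e(C,D)$ be the linear part of $\operatorname{Cov}(C,D)$. Its coefficients are non-negative, and by construction:

- for two $\mathbf W$-nodes, it contains $x_1$ and no $\beta'$;
- for two $Y$-nodes, it is a positive multiple of $x_2$;
- $e(D,B)=\beta'_D$ for $D\in\mathcal S$, and $e(A,B)=0$;
- for every other $\mathbf W$-node $D$, $e(D,B)$ is a non-zero form in $x_1$ and $x_2$.

The linear part of $\operatorname{Cov}(C,D\mid\mathcal Z)$ is also $e(C,D)$. This settles all pairs except the shifts of $(A,B)$. For that pair, $\operatorname{Cov}(A,B)=\sum_{D\in\mathcal S}e(A,D)e(D,B)$, so the quadratic part of $\operatorname{Cov}(A,B\mid\mathcal Z)$ is
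$$\sum_{D\in\mathcal S\setminus\mathcal Z}e(A,D)e(D,B)-\sum_{D\in\mathcal Z\setminus\mathcal S}e(A,D)e(D,B).$$
If $\mathcal Z\supsetneq\mathcal S$, the first sum is empty and the second is non-zero. If there is $D\in\mathcal S\setminus\mathcal Z$, the first sum contains the monomial $x_1\beta'_D$. The second sum does not, because a $\beta'$ occurs there only in the terms of $Y$-nodes, and those terms are multiples of $x_2$.

There are countably many triples $(C,D,\mathcal Z)$. So for almost all $(x,\beta')$ with $x>0$, the only pairwise CI relations are the shifts of $A\perp\!\!\!\perp B\mid\mathcal S$, which are d-separations. Independence of two sets implies independence of all pairs, and d-separation of all pairs implies d-separation of the sets. The process is therefore faithful.

Finally, choose such a point close to $x=(0,0,0,1)$ and $\beta'=\beta$, with $k_0$ large. The filter from $(\mathbf W,U)$ to $(\mathbf W,Y)$ with coefficients $\beta$ has norm at most $1+\|\beta\|_1$. The claim follows with $c_1=(1+NK^2/(1-r))^2$. $\square$

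**Lemma S6 (From cancellation to sample size).** Suppose $\theta_0$ satisfies (S4) and the hypotheses of Lemma S4 with $\mathcal J=\{1,\dots,N-1\}$. Then the conclusion of Theorem 3, part 1.) holds for all $\theta$ near $\theta_0$.

**Proof.** Apply Lemma S5 to the sets $\mathcal S\cap\mathbf O_\tau$ from Lemma S4, with $\epsilon=r^{2\tau}$. This gives processes with $d=\sup_\omega\|\tilde f-f\|=O(r^{2\tau})$. For large $\tau$ they belong to $\mathcal H_0(\tau)$ and satisfy $Kd\le\frac12$.

Let $\Gamma$ and $\tilde\Gamma$ be the two covariance matrices of $T$ observations. The eigenvalues of $\Gamma^{-1}\tilde\Gamma$ are $1+y_k$ with $|y_k|\le Kd$. The Kullback–Leibler divergence of the null law from the true law is therefore
$$\tfrac12\sum_k\big(y_k-\log(1+y_k)\big)\le\tfrac12NT(Kd)^2 .$$
By Pinsker's inequality, the probabilities of reporting the link differ by at most $\frac12Kd\sqrt{NT}$. Under the null law this probability is at most $\alpha$. $\square$

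To check (S4) in model (3), let $u_W=(u_1,\dots,u_{N-1})^\top$. The private noise of $Y$ gives $f_\perp\ge\sigma^2$. The $j$-th entry of $b_k$ is zero or equals $u_ju_N\operatorname{Cov}(L_{t+k},L_t\mid\mathcal S)$, with $c$ added in the entry of $A$. Using Lemma S1,

$$|b_k|\le u_N|u_W|\,a^{|k|}+|c|\,\mathbf 1_{k=0},\qquad f_{WW}=\mathbb 1+\frac{1-a^2}{|1-ae^{i\omega}|^2}\,u_Wu_W^\top\succeq\mathbb 1.\tag{S6}$$

## S5 Proofs of the main results

**Proof of Theorem 1. 1.)** By Lemma S3 with $M=N$, almost all such $\theta$ have $F_{\mathcal S}\ne0$ for all $\mathcal S\subseteq\mathbf O_\infty$. These subsets form a compact space in the product topology, and $F_{\mathcal S}$ is continuous on it by Lemma S1. Hence $|F_{\mathcal S}|$ has a positive minimum.

**2.)** We treat $\mathcal J=\{1,\dots,M\}$ for both $M=N$ and $M=N-1$, since the second case is needed for Theorem 3. Choose $a\in(r_1,r_2)$, so that $a^22^M>1$. For small $\epsilon>0$, let $\theta_0$ be given by

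$$u_j^2=2^{j-1}\epsilon,\qquad\sigma=1,\qquad c=-\frac{u_1u_N}{1+\epsilon}.\tag{S7}$$

The observed block of $\Psi$ is $\mathbb 1+O(\epsilon)$, so $p_J=\epsilon\sum_{j\in J}2^{j-1}+O(\epsilon^2)$. List the subsets of $\mathcal J$ in binary order. Consecutive values of $p_J$ then differ by $\epsilon+O(\epsilon^2)$.

Equation (S2) is equivalent to $(1-a^2)(1-v_-)=a^2v_-^2p_{\mathcal J}/(1+v_-p_{\mathcal J})$. It gives
$$\frac1{v_-}-1=\frac{a^2(2^M-1)}{1-a^2}\,\epsilon+O(\epsilon^2).$$
The coefficient of $\epsilon$ exceeds one precisely because $a^22^M>1$. For small $\epsilon$, hypothesis i) of Lemma S4 therefore holds, and so does ii) with $J^*=\emptyset$. That lemma, the continuity of $r$, and the comparison of $I$ with $F_{\mathcal S}^2$ give the first two claims.

For faithfulness, consider (3) with $c=0$, $\sigma=1$ and all $u_j=\epsilon$. Two distinct observed nodes at time distance $k$ have partial covariance $\epsilon^2a^k+O(\epsilon^4)$ given any finite set of other observed nodes. So none of these countably many analytic functions vanishes identically on $\Theta(\mathcal G)$. Almost all $\theta$ thus have no CI relation among finite sets of observed nodes. $\square$

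**Proof of Theorem 2.** Let $\Gamma$ be the covariance of one window under any process that obeys the spectral bounds. By Parseval's identity, each auto- or cross-covariance sequence has $\ell^2$-norm at most $K$. The Gaussian fourth-moment formula and the Cauchy–Schwarz inequality then bound the variance of each entry of $\hat\Gamma$ by $2K^2/(T-\tau)$. Markov's inequality for the squared Frobenius norm gives $\|\hat\Gamma-\Gamma\|\le\epsilon$ with probability at least $1-\alpha$.

On this event, $(1-K\epsilon)\Gamma\preceq\hat\Gamma\preceq(1+K\epsilon)\Gamma$. If $K\epsilon<1$, conditioning preserves these inequalities, so $|\hat F_{\mathcal S}-F_{\mathcal S}|\le K^2\epsilon$ for all $\mathcal S$ simultaneously.

Under a member of $\mathcal H_0(\tau)$, the ancestors of $A$ and $B$ in $\mathbf O_\tau$ form a set $\mathcal S\in\mathfrak A_\tau$ with $F_{\mathcal S}=0$. This proves false positive control.

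Under the true process, put $\delta_\tau=\min_{\mathcal S\in\mathfrak A_\tau}|F_{\mathcal S}|\le K$. On the same event the link is reported if $\delta_\tau>2K^2\epsilon$, that is, if

$$T>\tau+\frac{8N^2(\tau+1)^2K^6}{\alpha\,\delta_\tau^2}.\tag{S8}$$

By Lemma 1, $\mathfrak A$ is covered by countably many families as in Lemma S3 with $M=N-1$. For almost all $\theta$ with $r^2<2^{-(N-1)}$, the function $F_{\mathcal S}$ therefore has no zero on $\mathfrak A$.

The partial orders in Definition 1 are defined by closed conditions in the product topology, and the admissible set depends continuously on the order. So $\mathfrak A$ is compact and $\delta=\min_{\mathfrak A}|F_{\mathcal S}|>0$. Lemma S1 gives $\delta_\tau\ge\delta/2$ for large $\tau$, and (S8) proves the claim. $\square$

**Proof of Theorem 3. 1.)** Use (S7) with $M=N-1$. The hypotheses of Lemma S4 were verified above. By (S6), $g_{\mathcal S}\le|b|^2=O(\epsilon^2)$ uniformly in $\mathcal S$, while $f_\perp\ge1$. So (S4) holds for small $\epsilon$, and Lemma S6 applies.

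**2.)** As $\epsilon\to0$, the parameters (S7) converge to a point $\bar\theta\in\Theta(\mathcal G)$ at which the observed series are independent standard white noises. Varying only $c$ from there gives $F_{\mathcal S}=c$ for all $\mathcal S$. By Lemma S2 there is a box around $\bar\theta$ on which $\partial_cF_{\mathcal S}\ge\frac12$ for all $\mathcal S$. Choose $\epsilon$ and the open set of part 1.) so small that the set lies in this box.

Within the box, each set $\{|F_{\mathcal S}|<y\}$ has measure $O(y)$. There are at most $2^{N(\tau+1)}$ subsets of $\mathbf O_\tau$, so $\{\delta_\tau<\tau^{-2}2^{-N\tau}\}$ has measure $O(\tau^{-2})$. By the Borel–Cantelli lemma, almost all $\theta$ lie in only finitely many of these sets. Now apply (S8). $\square$

**Proof of Theorem 4.** Let $h\ge2$, and in (3) take
$$u_1=u_N=h,\qquad c=-1,\qquad\sigma=1/h,\qquad u_j^2=a^2/2\ \ (1<j<N),\qquad N=2+\lceil2h^4/a^2\rceil .$$
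For $\mathcal S\subseteq\mathbf O_\infty$ and $v=\operatorname{Var}(L_t\mid\mathcal S)$,
$$\operatorname{corr}(A,B\mid\mathcal S)=\frac{h^2v-1}{\sqrt{(h^2v+1)(h^2v+1+h^{-2})}} .$$
The empty set has $v=1$, and $\mathbf O_\tau$ has $v\le h^{-4}$. As $h\to\infty$, the two correlations tend to $1$ and $-1$, uniformly in $a$ and $\tau$. Fix $h$ so that both exceed $(1+\rho)/2$ in absolute value.

Let $\mathcal J=\{1,\dots,N-1\}$, so that $p_J=\sum_{j\in J}u_j^2$. These values form two arithmetic progressions with step $a^2/2$, starting at $0$ and at $h^2$, each spanning a length of at least $h^4$. In increasing order they therefore have gaps of at most $a^2/2$. By (S2), $v_-<1-a^2/2$, so $1/v_--1>a^2/2$. This proves hypothesis i) of Lemma S4. For ii), let $p_{J^*}$ be the largest multiple of $a^2/2$ strictly below $h^2-1$.

Now let $a\to0$. Although $N$ grows, $|u_W|^2\le h^2+h^4+1$ stays bounded. By (S6), $b_0$ is bounded, $b(\omega)=b_0+O(a)$, and $f_{WW}^{-1}=(\mathbb 1+u_Wu_W^\top)^{-1}+O(a)$, with constants that depend only on $h$. So $\max g_{\mathcal S}-\min g_{\mathcal S}=O(a)$ uniformly in $\mathcal S$, while $f_\perp\ge h^{-2}$.

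Fix $a$, and with it $N$, such that (S4) holds. Lemma S6 gives the lower bound near this parameter. By Lemma S2, the correlations stay above $\rho$ in absolute value on a neighborhood that does not depend on $\tau$. $\square$

**Proof of Corollary 1. 1.)** In $\mathcal G_N$, no node of $\mathbf O_\tau$ is an ancestor of $A$ or $B$. Hence $\mathcal S_{def}=\emptyset$ and $E^{\rm LP}_\tau=E_\tau$. Combine Theorem 2 with part 2.) of Theorem 1 for $r_1=2^{-N/2}$ and $r_2=2^{-(N-1)/2}$.

**2.)** At the parameter (S7) with $N=2$ and $M=1$, hypothesis ii) of Lemma S4 gives $F_{\mathbf O_\infty}\le c+u_1u_2v_-<0$. Restrict the open set of Theorem 3 to the non-empty open subset on which $F_{\mathbf O_\infty}<0$ and all edge coefficients are non-zero.

There, each $X^j_{t-k}$ with $k\ge1$ is an ancestor of $X^j_t$. The two nodes are also joined by a path through $L$ that no observed set blocks, so $X^j_{t-k}$ is a parent of $X^j_t$ in the MAG. Thus $\mathcal S_{def}=\mathbf O_\tau$, and Lemma S1 gives $E^{\rm LP}_\tau\to I(A;B\mid\mathbf O_\infty)>0$. $\square$
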